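# One Kernel for All Derivatives and All Smoothness Levels: Plug-in Kernel Ridge Regression on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) has the *plug-in property* if a single fit can be differentiated to estimate all derivatives of the regression function at their optimal rates. Known results on this property require periodic functions, restrict the smoothness according to the kernel, or lose logarithmic factors. We construct, on every bounded Lipschitz domain, one infinitely differentiable kernel free of these restrictions. Its plug-in estimator attains the minimax rate for every smoothness level $s>0$, every mixed partial derivative of order below $s$, and every $L_q$ norm with $1\le q\le\infty$, up to the boundary. One run of generalized cross validation attains all the $L_2$ rates with no upper bound on the smoothness. The kernel rests on a new orthonormal basis of smooth, localized wavelets that characterizes all Sobolev and Hölder spaces of the domain at once. In particular, the spaces $H^s(\Omega)$, $s\ge0$, belong to a single Hilbert scale up to equivalent norms. We also prove that tuning the regularization parameter by marginal likelihood misses the minimax rate for every fixed, strictly positive definite, infinitely differentiable kernel, including the squared exponential kernel.

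## 1 Introduction

The simplest way to estimate the derivatives of a regression function is to fit the function once and differentiate the fit. Liu and Li (2023) showed that KRR supports this practice: one regularization parameter gives nearly optimal rates for every derivative order. For functions of unknown smoothness, they suggested taking a very smooth kernel, such as the squared exponential, and tuning it by marginal likelihood. The aim is a procedure that needs neither the derivative order nor the smoothness level as an input.

Their optimality theorem assumes that the eigenfunctions of the kernel are the Fourier basis. This basis describes Sobolev spaces of every order, but only for periodic functions. On a domain with boundary, each familiar substitute has a defect. Laplace eigenfunctions impose boundary conditions. Splines and boundary wavelets have finite order. Orthogonal polynomials lose accuracy when differentiated. It is therefore unclear, even on $[0,1]$, whether any single kernel has the plug-in property at all smoothness levels.

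In this article, we show that such a kernel exists on every bounded Lipschitz domain. The main step is to construct the missing basis.

### 1.1 Related work

Fischer and Steinwart (2020) obtained KRR rates in Sobolev-type norms. Their admissible smoothness range is bounded in terms of the kernel, in line with the saturation effect (Li, Zhang and Lin, 2023). Liu and Li (2022) proved near-optimal adaptation by marginal likelihood for periodic kernels whose polynomial order exceeds that of the target.

The closest statistical work is Hou and Li (2026). On the cube, they attain the sharp pointwise and uniform derivative rates with a boundary wavelet kernel built for the given smoothness $s$. They also treat a Gaussian kernel whose bandwidth depends on $n$ and $s$, with a logarithmic loss. Lin and Reimherr (2025) cover all $s>d/2$ with a fixed Gaussian kernel, but only for the function itself and under additional conditions on the eigenfunctions.

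In approximation theory, Meyer's wavelets have infinite order on $\mathbb R^d$ and on the torus (Meyer, 1992). Constructions on domains fix a finite order in advance (Ciesielski and Figiel, 1983; Cohen, Daubechies and Vial, 1993; Cohen, Dahmen and DeVore, 2000; Triebel, 2008). Projection onto polynomials of degree $N$ has no order limit, but its $H^1$ error on $H^s$ is $N^{3/2-s}$ instead of $N^{1-s}$ (Canuto and Quarteroni, 1982). With their usual norms, the spaces $H^s(\Omega)$ are not a Hilbert scale (Neubauer, 1988), and the standard renorming covers only a bounded range of $s$. Extension operators valid for all orders do exist (Stein, 1970; Rychkov, 1999), and we borrow their one-sided smoothing kernels. We are not aware of an earlier orthonormal wavelet basis of infinite order on a domain with boundary.

### 1.2 Contributions

1. We construct an orthonormal wavelet basis of infinite order on every bounded Lipschitz domain (Section 2).
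2. We show that one kernel built from this basis is minimax optimal for all smoothness levels, derivative orders and $L_q$ norms, with no extra logarithm. The design density may be unknown and discontinuous (Sections 3 and 4).
3. We show that generalized cross validation adapts to all smoothness levels and derivative orders in $L_2$, whereas marginal likelihood is suboptimal for infinitely smooth kernels (Section 5).

### 1.3 Notation

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary, and let $\mathcal X=\overline\Omega$. We write $\|\cdot\|_q$ for the Lebesgue $L_q(\Omega)$ norm, $\langle\cdot,\cdot\rangle$ for the $L_2(\Omega)$ inner product, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. For an orthogonal projection $P$, put $P^\perp=I-P$.

The Sobolev spaces $W^k_q$, $H^s$ and the Besov spaces $B^s_{q,r}$ consist of restrictions from $\mathbb R^d$ to $\Omega$, so they carry no boundary conditions. Let $\mathcal B^s_q$ be a ball of fixed radius about zero in $B^s_{q,\infty}$. It contains a Sobolev ball of order $s$ when $q=2$, and a Hölder ball of order $s$ when $q=\infty$.

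Constants in $\lesssim$ may depend on $\Omega$, the fixed model parameters and the displayed exponents. They never depend on $n$, $\lambda$, the resolution level or the location. A family of kernels is *regular at scale $h$* if, for all multi-indices $\beta,\gamma$ and all $a>0$,
$$|\partial_x^\beta\partial_y^\gamma A(x,y)|\lesssim h^{-d-|\beta|-|\gamma|}(1+|x-y|/h)^{-a}.$$
We identify a kernel with its integral operator.

## 2 A universal kernel for function derivatives

We observe $y_i=f_0(X_i)+\varepsilon_i$ for $1\le i\le n$, and write $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$.

**Assumption A.** The $X_i$ are iid with a density satisfying $0<p_-\le p_X\le p_+<\infty$ on $\Omega$. The $\varepsilon_i$ are iid, independent of the design, centered and sub-Gaussian, with variance $\sigma^2>0$.

For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathbb H$, the KRR estimator $\hat f_\lambda$ minimizes $n^{-1}\sum_i(y_i-f(X_i))^2+\lambda\|f\|_{\mathbb H}^2$. The plug-in estimator of $\partial^\beta f_0$ is
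$$\partial^\beta\hat f_\lambda(x)=[\partial^\beta K(x,X)]\,[K(X,X)+n\lambda I_n]^{-1}y .$$

The next theorem supplies the eigenfunctions of our kernel.

**Theorem 1 (wavelets of infinite order).** There exist $b\ge2$, $\delta>0$ and an orthonormal basis $\{\psi_{jz}:j\ge0,\ z\in Z_j\}$ of $L_2(\Omega)$ with the following properties. Write $h_j=b^{-j}$, let $P_j$ be the orthogonal projection onto the span $V_j$ of levels $0,\dots,j$, and put $\Delta_j=P_j-P_{j-1}$ with $P_{-1}=0$.

(a) The set $Z_j\subset\Omega$ is $\delta h_j$-separated and $\dim V_j\asymp h_j^{-d}$. Each $\psi_{jz}$ belongs to $C^\infty(\mathcal X)$, and for all $\beta$ and $a$,
$$|\partial^\beta\psi_{jz}(x)|\lesssim h_j^{-d/2-|\beta|}(1+|x-z|/h_j)^{-a}.\tag{1}$$
The kernel of $P_j$ is regular at scale $h_j$.

(b) For all $s>0$ and $1\le q\le\infty$, we have $\|f-P_jf\|_q\lesssim h_j^s\|f\|_{B^s_{q,\infty}}$.

(c) For all $s>0$ and $1\le q,r\le\infty$, with the usual modification for infinite exponents,
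$$\|f\|_{B^s_{q,r}}\asymp\Big\{\sum_{j\ge0}b^{jr(s+d/2-d/q)}\Big(\sum_{z\in Z_j}|\langle f,\psi_{jz}\rangle|^q\Big)^{r/q}\Big\}^{1/r}.$$

Enumerating the basis level by level and taking $q=r=2$ gives the nonperiodic counterpart of the Fourier description of Sobolev classes.

**Corollary 2.** There is one orthonormal basis $(\psi_i)_{i\ge1}$ of $L_2(\Omega)$ such that
$$\|f\|_{H^s}^2\asymp\sum_{i\ge1}i^{2s/d}\langle f,\psi_i\rangle^2\qquad\text{for every }s\ge0.$$
Thus $H^s(\Omega)$ is the domain of the $s$th power of a single self-adjoint operator.

**Remark.** The difficulty in Theorem 1 is to make the spaces nested without limiting their order. We first build projections $Q_j$ of infinite order that are only approximately nested. We then take the $P_j$ to be spectral projections of $\sum_j(I-Q_j)$, an operator that acts like the logarithm of frequency. For every $k$, it is a bounded perturbation of the corresponding operator for a scale of order $k$. The perturbation may be large, but the separation between distant levels eventually dominates it. The same mechanism underlies Wannier–Stark localization in mathematical physics.

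Our kernel is
$$K_\star(x,x')=\sum_{j\ge0}\mu_j\sum_{z\in Z_j}\psi_{jz}(x)\psi_{jz}(x'),\qquad \mu_j=e^{-j^2}.\tag{2}$$
It depends only on $\Omega$, and it is infinitely differentiable by (1). Except in Theorem 7, we take $K=K_\star$.

## 3 Non-asymptotic analysis

For $0<\lambda\le1$, define the level $J=J(\lambda)$ by $\mu_{J+1}<\lambda\le\mu_J$. The effective bandwidth is $h=h_J$. We first show that KRR is a local smoother at this bandwidth, at boundary and interior points alike.

**Lemma 3.** Under Assumption A, there is an event $\mathcal E_J$, depending only on the design and on $J$, with $\mathbb P(\mathcal E_J^c)\lesssim h^{-d}e^{-cnh^d}$. On this event,
$$\hat f_\lambda=S_\lambda y:=\frac1n\sum_{i=1}^nG_\lambda(\cdot,X_i)\,y_i,$$
where $G_\lambda$ is regular at scale $h$ with nonrandom constants. Moreover, writing $S_\lambda g$ for the fit to the responses $g(X_i)$, every $g\in\bigcup_jV_j$ satisfies
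$$g-S_\lambda g=G_\lambda\sum_j(\lambda/\mu_j)\Delta_jg .\tag{3}$$

Put $\ell_q=1$ for $q<\infty$, and $\ell_\infty=\log n$.

**Theorem 4.** Suppose Assumption A holds, and let $s>0$, $1\le q\le\infty$ and $|\beta|<s$. For every $\lambda\in(0,1]$ with $nh^d\ge\log^3n$,
$$\sup_{f_0\in\mathcal B^s_q}\mathbb E\|\partial^\beta\hat f_\lambda-\partial^\beta f_0\|_q\lesssim h^{-|\beta|}\Big(h^s+\sqrt{\frac{\ell_q}{nh^d}}\Big).$$

The derivative order enters only through the common factor $h^{-|\beta|}$, so it does not affect the order of the best bandwidth.

## 4 Minimax optimal rate for Hölder and Sobolev class functions

**Theorem 5 (universal plug-in property).** Suppose Assumption A holds. For any $s>0$ and $1\le q\le\infty$, take $\lambda=e^{-J^2}$ with $J=\lfloor(2s+d)^{-1}\log_b(n/\ell_q)\rfloor$. Then, for every $\beta$ with $|\beta|<s$ and all large $n$,
$$\sup_{f_0\in\mathcal B^s_q}\mathbb E\|\partial^\beta\hat f_\lambda-\partial^\beta f_0\|_q\lesssim\Big(\frac{\ell_q}{n}\Big)^{\frac{s-|\beta|}{2s+d}}.$$

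This is Theorem 4 with $h\asymp(\ell_q/n)^{1/(2s+d)}$. Since $\mathcal B^s_q$ contains a Hölder ball of order $s$, the rates match the lower bounds of Stone (1982) for Gaussian errors, including the logarithm when $q=\infty$.

**Remark.** The kernel is chosen before $s$, $\beta$, $q$, $n$ and $p_X$. There is no saturation at large $s$. At small $s$, the theorem covers unbounded regression functions.

## 5 Practical consideration

**Parameter tuning.** Let $A_\lambda=K(X,X)[K(X,X)+n\lambda I_n]^{-1}$. Generalized cross validation (Craven and Wahba, 1979) minimizes
$$\mathrm{GCV}(\lambda)=\frac{|(I-A_\lambda)y|^2}{(1-n^{-1}\operatorname{tr}A_\lambda)^2}.$$
We minimize over any deterministic grid of at most $n$ points in $\{\lambda\le1:nh_{J(\lambda)}^d\ge\log^3n\}$ that contains all the $\mu_j$ in this range. Call the minimizer $\hat\lambda$. It uses no knowledge of $s$, $\beta$, $\sigma$ or $p_X$.

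**Theorem 6.** Under Assumption A, for every $s>0$ and $|\beta|<s$, uniformly over $f_0\in\mathcal B^s_2$,
$$\|\partial^\beta\hat f_{\hat\lambda}-\partial^\beta f_0\|_2=O_{\mathbb P}\big(n^{-\frac{s-|\beta|}{2s+d}}\big),\qquad\|\hat f_{\hat\lambda}-f_0\|_n=O_{\mathbb P}\big(n^{-\frac{s}{2s+d}}\big).$$

Liu and Li (2023) instead maximize the likelihood of the working model
$$y\mid X\sim N\big(0,\ v\{I_n+(n\lambda)^{-1}K(X,X)\}\big)$$
over $\lambda,v>0$. Let $(\tilde\lambda,\tilde v)$ be any measurable choice whose log likelihood is within $1$ of the supremum. With an infinitely smooth kernel, this rule fails even the second conclusion of Theorem 6.

**Theorem 7.** Suppose Assumption A holds with Gaussian errors. Let $K\in C^\infty(\mathcal X\times\mathcal X)$ be any strictly positive definite kernel. For every $s>0$ and every $M>0$,
$$\limsup_{n\to\infty}\ \sup_{\|f_0\|_{H^s}\le1}\mathbb P\Big(\|\hat f_{\tilde\lambda}-f_0\|_n>Mn^{-\frac s{2s+d}}\Big)\ge\frac12 .$$

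**Remark.** Theorem 7 covers $K_\star$ and the squared exponential kernel with any fixed length scale. It does not address tuning of the length scale. The failure occurs because the likelihood penalizes a log determinant, which for such kernels outgrows the effective dimension. See Janz, Akhavan and Tsybakov (2026) for the sizes of these two quantities for standard kernels.

**Computation.** The kernel $K_\star$ is defined by explicit operations, but it has no closed form. We make no claim about computational efficiency or the size of the constants.

## 6 Discussion

One kernel and one tuning step suffice to estimate all derivatives of a nonperiodic function of arbitrary unknown smoothness in $L_2$. Theorem 1 may also be useful for wavelet estimators, series priors and regularization in Hilbert scales, where periodicity or an upper bound on the smoothness is commonly assumed. A fast implementation of $K_\star$ and data-driven tuning for the $L_\infty$ norm are not treated here.

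## Appendix A: Proofs

### A.1 Preliminaries

We use the following known results.

**(F1)** (Stein, 1970, Chapter VI.) There is an extension operator bounded from $W^k_q(\Omega)$ to $W^k_q(\mathbb R^d)$ for all $k\ge0$ and $1\le q\le\infty$. Hence $[L_2,H^k]_{t/k}=H^t$ and $(L_q,W^k_q)_{s/k,r}=B^s_{q,r}$ on $\Omega$ for $0<s,t<k$. There is also a continuous, rapidly decreasing function $\kappa_0$ on $[1,\infty)$ with integral one whose moments of all positive integer orders vanish.

**(F2)** (Cohen, 2003, Section 3.5.) Suppose nested spaces $V_j$ have projections $P_j$ that are uniformly bounded on $L_q$. Suppose also that $\|f-P_jf\|_q\lesssim h_j^k\|f\|_{W^k_q}$, and that $\|g\|_{W^k_q}\lesssim h_j^{-k}\|g\|_q$ on $V_j$. Then, for $0<s<k$, the norm of $(L_q,W^k_q)_{s/k,r}$ is equivalent to the $\ell_r$ norm of $(h_j^{-s}\|\Delta_jf\|_q)_j$.

**(F3)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) For a fixed matrix $A$, with probability at least $1-2e^{-x}$,
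$$|\varepsilon^TA\varepsilon-\sigma^2\operatorname{tr}A|\lesssim\|A\|_F\sqrt x+\|A\|x .$$

**(F4)** (Davis and Kahan, 1970.) Let $A\ge a+g$ and $A'\le a$ be self-adjoint, with $g>0$ and $A'$ acting on a finite-dimensional space. If $AZ-ZA'=Y$, then $\|Z\|\le\|Y\|/g$. Indeed, $Z=\int_0^\infty e^{-uA}Ye^{uA'}du$.

We measure spatial localization by commutators, a standard device (compare Jaffard, 1990). The coordinates $x_l$ act by multiplication on $L_2(\Omega)$ and on $\ell_2(\Gamma)$ for finite $\Gamma\subset\Omega$. For an operator between such spaces, put $\mathrm{ad}_lA=x_lA-Ax_l$. Call a family *local at scale $h$* if
$$\|\mathrm{ad}^\beta A\|\lesssim h^{|\beta|}\quad\text{for all }\beta\in\mathbb N_0^d.$$

**(L1)** Sums, products and adjoints of local families are local. Uniformly bounded inverses are local, because $\mathrm{ad}_l(A^{-1})=-A^{-1}(\mathrm{ad}_lA)A^{-1}$. By Cauchy's formula, $A^{-1/2}$ is local if $A$ is local and $A\gtrsim I$. Regular kernels are local by Schur's test.

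**(L2)** If $A$ is local and $w(x)=1+|x-z|/h$, then $\|w^aAu\|_2\lesssim\|w^au\|_2$ for every integer $a\ge0$. This follows from $(x-z)^\beta A=\sum_{\gamma\le\beta}\binom\beta\gamma(\mathrm{ad}^\gamma A)(x-z)^{\beta-\gamma}$.

**(L3)** For any bounded $A$,
$$\|\mathrm{ad}^\beta A\|\lesssim\|A\|^{1/2}\max_{|\gamma|=2|\beta|}\|\mathrm{ad}^\gamma A\|^{1/2}.$$
This is the Landau–Kolmogorov inequality applied to $\xi\mapsto\langle e^{i\xi\cdot x}Ae^{-i\xi\cdot x}u,u'\rangle$.

### A.2 Proofs in Section 2

We first work at a single scale.

**Lemma 8.** For $0<h\le1$ there is an orthogonal projection $Q_h$, local at scale $h$, such that for every $k\ge0$,
$$\|Q_h^\perp f\|_2\lesssim h^k\|f\|_{H^k},\qquad\|Q_hf\|_{H^k}\lesssim h^{-k}\|f\|_2.\tag{4}$$
Moreover, for some fixed $\delta>0$, there are a maximal $\delta h$-separated set $\Gamma_h\subset\Omega$ and a local bijection $\Psi_h:\ell_2(\Gamma_h)\to\operatorname{ran}Q_h$ that is uniformly bounded below.

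*Proof.* **Step 1: a smoother of infinite order.** Let $g$ be a smooth probability density supported in $(1,2)$. By (F1), the function $\kappa(t)=\int\kappa_0(u)g(t/u)\,du/u$ is Schwartz, is supported in $[1,\infty)$, has integral one, and has vanishing higher moments. Tensor products and linear changes of variables give a function with these moments supported in any prescribed open cone of $\mathbb R^d$.

Since $\Omega$ is Lipschitz, there are finitely many $\chi_l\in C_c^\infty(\mathbb R^d)$ summing to one on $\mathcal X$, open cones $C_l$, and $r_0>0$, such that $x+z\in\Omega$ whenever $x\in\mathcal X\cap\operatorname{supp}\chi_l$, $z\in C_l$ and $|z|<r_0$. Let $\kappa_l$ be the function above for $C_l$. Let $\eta$ be smooth, supported in $\{|z|<r_0\}$ and equal to one near zero. Define
$$T(x,y)=\sum_l\chi_l(x)\,h^{-d}\kappa_l\big((y-x)/h\big)\,\eta(y-x).$$
This kernel is regular at scale $h$ on $\mathbb R^d\times\mathbb R^d$. If $\bar f$ is the extension of $f$, then for $x\in\Omega$,
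$$Tf(x)=\sum_l\chi_l(x)\int_{\mathbb R^d}\kappa_l(z)\eta(hz)\bar f(x+hz)\,dz .$$
Removing $\eta$ costs $O(h^k)\|\bar f\|_{L_2(\mathbb R^d)}$, by the rapid decay of $\kappa_l$. Since $|\hat\kappa_l(\xi)-1|\lesssim|\xi|^k$, Plancherel's theorem gives
$$\|f-Tf\|_2\lesssim h^k\|f\|_{H^k}.\tag{5}$$

**Step 2: a projection of low order.** Let $\Gamma_h$ be a maximal $\delta h$-separated subset of $\Omega$. Take a nonnegative smooth partition of unity $(\theta_z)_{z\in\Gamma_h}$ on $\mathcal X$ such that $\theta_z$ is supported in $B(z,2\delta h)$, equals one on $B(z,\delta h/4)$, and satisfies $|\partial^\beta\theta_z|\lesssim(\delta h)^{-|\beta|}$. Put $\Pi f=\sum_zf_z\theta_z$, where $f_z$ is the average of $f$ over $\Omega\cap B(z,\delta h/4)$. These sets have volume of order $(\delta h)^d$. Therefore $\Pi^2=\Pi$, the operator $\Pi$ is local, and $\|\Pi f\|_{H^k}\lesssim(\delta h)^{-k}\|f\|_2$.

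The kernel of $(I-\Pi)T$ is an average of differences $T(x,y)-T(x',y)$ with $|x-x'|\le3\delta h$. Schur's test gives $\|(I-\Pi)T\|\le C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $1/2$.

**Step 3: combining them.** Put $L=I-(I-\Pi)T$ and $Y=L^{-1}\Pi$, which are local. From $\Pi L=\Pi$ we obtain
$$Y^2=Y,\qquad I-Y=L^{-1}(I-\Pi)(I-T).$$
Let $Q_h$ be the orthogonal projection onto $\operatorname{ran}Y$. Then $\|Q_h^\perp f\|_2\le\|(I-Y)f\|_2$, so (5) gives the first bound in (4). Each $g\in\operatorname{ran}Y$ satisfies $g=Tg+\Pi(I-T)g$, which gives the second.

For locality, we use the Kerzman–Stein identity $Q_h(Y+Y^*-I)=Y$. Since
$$(Y+Y^*-I)^2=I+(Y-Y^*)(Y-Y^*)^*\ge I,$$
the projection $Q_h$ is local by (L1). Finally, define $\Psi_he_z=h^{-d/2}L^{-1}\theta_z$. This map is local and onto $\operatorname{ran}Y$. It is bounded below because $\theta_z$ is the only nonzero member of the partition on $\Omega\cap B(z,\delta h/4)$. ∎

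The next lemma makes the projections nested.

**Lemma 9.** There exist $b\ge2$ and increasing orthogonal projections $P_j$, $j\ge0$, that are local at scale $h_j=b^{-j}$, satisfy (4) with $h=h_j$ for every $k$, and obey $\|P_j-Q_{h_j}\|\le1/2$.

*Proof.* Write $Q_j=Q_{h_j}$. By (4) with $k=1$, we have $\|Q_i^\perp Q_j\|\le Cb^{-(i-j)}$ for $i>j$, with $C$ independent of $b$. Fix $b$ so that $\sum_{r\ge1}Cb^{-r}\le\vartheta:=1/100$. For $m\ge0$, define on $H^1$
$$N_m=mI+\sum_{i\ge m}Q_i^\perp .$$
The series converges by (4). The $P_j$ will be spectral projections of $N_0$. The other $N_m$ are used to prove locality, and all bounds below are uniform in $m$.

**Step 1: comparison with a scale of finite order.** Fix any integer $t\ge1$ and put $k=4t$. Let $\Lambda\ge I$ be the self-adjoint operator for which $\Lambda^k$ has domain $H^k$ and $\|\Lambda^kf\|_2=\|f\|_{H^k}$. It has compact inverse, and $\|\Lambda^uf\|_2\asymp\|f\|_{H^u}$ for $0\le u\le k$ by (F1). Let
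$$E_i=\mathbf 1(\Lambda\le b^i),\qquad D_a=E_a-E_{a-1},\qquad N_m^0=mI+\sum_{i\ge m}E_i^\perp=\sum_{a\ge0}\max(a,m)D_a .$$

The operator $D_a(E_i-Q_i)$ equals $-D_aQ_i$ for $a>i$, and $D_aQ_i^\perp$ for $a\le i$. In both cases, (4) bounds its norm by a multiple of $b^{-k|a-i|}$. Using also the adjoint bound,
$$\sum_i\|D_a(E_i-Q_i)D_{a'}\|\lesssim\sum_ib^{-k(|a-i|+|a'-i|)/2}\lesssim b^{-k|a-a'|/3}.$$
By Schur's test, $W_m=\sum_{i\ge m}(E_i-Q_i)$ converges strongly to a bounded self-adjoint operator. The same test gives
$$\|\omega W_m\omega^{-1}\|\le C_t\tag{6}$$
for every weight $\omega=\sum_a\omega_aD_a$ with $\omega_a>0$ and $\omega_a/\omega_{a'}\le b^{t|a-a'|}$.

Since $N_m=N_m^0+W_m$, the operator $N_m$ is essentially self-adjoint on $H^1$ and has compact resolvent. For $j\ge m$, define
$$P_{j,m}=\mathbf 1(N_m<j+\tfrac12),\qquad P_j=P_{j,0}.$$
These projections increase with $j$. Crucially, they do not depend on $t$.

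**Step 2: the two inequalities at order $t$.** Write $P=P_{j,m}$ and fix an integer $r\ge2C_t$. Take the bounded weight $\omega_a=b^{t\min(a,\bar a)}$ and put $Z=\omega E_{j+r}^\perp P$. On $\operatorname{ran}P$,
$$N_m^0Z-ZN_m=-E_{j+r}^\perp\,\omega W_mP .$$
We have $N_m^0\ge j+r+1$ on $\operatorname{ran}E_{j+r}^\perp$ and $N_m\le j+1$ on $\operatorname{ran}P$. Hence (F4) and (6) give
$$\|Z\|\le C_t\|\omega P\|/r\le\tfrac12\|\omega P\|.$$
Also $\|\omega P\|\le\|Z\|+b^{t(j+r)}$, so $\|\omega P\|\le2b^{t(j+r)}$. Letting $\bar a\to\infty$ yields
$$\|P_{j,m}f\|_{H^t}\lesssim h_j^{-t}\|f\|_2.\tag{7}$$

Next suppose $j\ge m+r$. Take $\omega_a=b^{-ta}$ and $Z=P^\perp\omega E_{j-r}$. Then $N_mZ-ZN_m^0=P^\perp W_m\omega E_{j-r}$. Here $N_m\ge j$ on $\operatorname{ran}P^\perp$ and $N_m^0\le j-r$ on $\operatorname{ran}E_{j-r}$. As before, $\|Z\|\le\frac12\|P^\perp\omega\|$, and so $\|P^\perp\omega\|\le2b^{-t(j-r)}$. Thus
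$$\|P_{j,m}^\perp f\|_2\lesssim h_j^t\|f\|_{H^t}\qquad(j\ge m+r).\tag{8}$$
For $m=0$ and $j<r$, this bound is trivial. Since $t$ was arbitrary, $P_j$ satisfies (4) at every order.

**Step 3: spectral gaps.** Decompose $N_m$ into blocks relative to $Q_j$, where $j\ge m$. By the choice of $b$,
$$Q_jN_mQ_j\le(j+\vartheta)Q_j,\qquad Q_j^\perp N_mQ_j^\perp\ge(j+1-\vartheta)Q_j^\perp .$$
The off-diagonal block is
$$Q_j^\perp N_mQ_j=-\sum_{m\le i<j}Q_j^\perp Q_iQ_j+\sum_{i>j}Q_j^\perp Q_i^\perp Q_j,$$
and has norm at most $2\vartheta$. Therefore $N_m$ has no spectrum in $[j+\frac14,j+\frac34]$.

For orthogonal projections, $\|P-Q\|=\max(\|P^\perp Q\|,\|Q^\perp P\|)$. Applying (F4) to $N_m$ and its block-diagonal part gives $\|P_{j,m}-Q_j\|\le4\vartheta$.

**Step 4: locality.** For $\beta\ne0$, the commutator $\mathrm{ad}^\beta N_m=-\sum_{i\ge m}\mathrm{ad}^\beta Q_i$ has norm $O(h_m^{|\beta|})$. The coordinates preserve the core $H^1$, so the inverse formula in (L1) applies to the resolvent of $N_m$. Integrate this resolvent around a rectangle of height two with vertical sides at $m-\frac12$ and $j+\frac12$. By Step 3, the contour stays at distance at least $1/4$ from the spectrum. Hence
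$$\|\mathrm{ad}^\beta P_{j,m}\|\lesssim(1+j-m)\,h_m^{|\beta|}.\tag{9}$$

For $m<j$ we have $N_{m+1}-N_m=Q_m$. By Step 3, (F4), (8) and (4), for every $t$,
$$\|P_{j,m}-P_{j,m+1}\|\le2\max\big(\|P_{j,m}^\perp Q_m\|,\|P_{j,m+1}^\perp Q_m\|\big)\lesssim b^{-t(j-m)}.$$
The last bound is trivial when $j-m\le r$. Now write $P_j=P_{j,j}+\sum_{m<j}(P_{j,m}-P_{j,m+1})$. By (9) and (L3), with $t>2|\beta|$,
$$\|\mathrm{ad}^\beta P_j\|\lesssim\sum_{m\le j}b^{-t(j-m)/2}(1+j-m)\,h_m^{|\beta|}\lesssim h_j^{|\beta|}.\qquad∎$$

*Proof of Theorem 1.* **Scaling functions.** Let $V_j=\operatorname{ran}P_j$ and $\Gamma_j=\Gamma_{h_j}$. Since $\|P_j-Q_j\|\le1/2$, the map $\Psi=P_j\Psi_{h_j}$ is a local bijection onto $V_j$ that is uniformly bounded below. Thus $\Phi_j=\Psi(\Psi^*\Psi)^{-1/2}$ is a local isometry from $\ell_2(\Gamma_j)$ onto $V_j$, and $\dim V_j=\#\Gamma_j\asymp h_j^{-d}$.

We claim that $\psi=Ae_z$ satisfies (1) whenever $A:\ell_2(\Gamma_j)\to V_j$ is local. Each $x\in\mathcal X$ is the vertex of a cone $C_x\subset\Omega$ of fixed shape and size comparable to $h_j$. With $k=2|\beta|+2d$, the rescaled Sobolev interpolation inequality on this cone gives
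$$h_j^{d/2+|\beta|}|\partial^\beta\psi(x)|\lesssim\|\psi\|_{L_2(C_x)}^{1/2}\big(\|\psi\|_2+h_j^k\|\psi\|_{H^k}\big)^{1/2}.$$
The second factor is bounded by (7). By (L2), the first decays faster than any power of $1+|x-z|/h_j$. This proves the claim.

In particular, the functions $\phi_{jz}=\Phi_je_z$ satisfy (1). Hence $P_j(x,y)=\sum_z\phi_{jz}(x)\phi_{jz}(y)$ is regular at scale $h_j$.

**Wavelets.** Keep only every $r$th level and rename $b^r$ as $b$. The constants in (1) for $\phi_{jz}$ do not depend on $r$. Map each $z\in\Gamma_{j-1}$ to a nearest point $\iota(z)\in\Gamma_j$. This map is injective for large $r$. Define isometries $A,A':\ell_2(\Gamma_{j-1})\to V_j$ by
$$Ae_z=\phi_{j-1,z},\qquad A'e_z=\phi_{j,\iota(z)}.$$
By (1), the entries of $A'^*A$ are at most $Cb^{-d/2}(1+|z-z'|/h_{j-1})^{-d-1}$ in absolute value. Fix $r$ so large that $\|A'^*A\|\le1/2$.

We complete the basis with a block Householder transformation. Put $R=A-A'$. Then $R^*A=I-A'^*A$ has a uniformly bounded inverse, so
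$$U=I-R(R^*A)^{-1}R^*$$
is local. The identity $R^*R=R^*A+A^*R$ gives $U^*U=I$. Hence $U$ restricts to a unitary operator on $V_j$, and $UA=A'$. Therefore
$$\psi_{jz}=U^*\phi_{jz},\qquad z\in Z_j:=\Gamma_j\setminus\iota(\Gamma_{j-1}),$$
is an orthonormal basis of $V_j\ominus V_{j-1}$. It satisfies (1) by the claim. At level zero, take $Z_0=\Gamma_0$ and $\psi_{0z}=\phi_{0z}$. The system is complete by (8), which proves (a).

**Approximation in $L_q$.** By (a), $\|g\|_\infty\lesssim h_i^{-d/2}\|g\|_2$ on $V_i$. Summing over the levels $i>j$ and using (8) gives, for $t>d/2$,
$$\|P_j^\perp g\|_\infty\lesssim h_j^{t-d/2}\|g\|_{H^t}.\tag{10}$$
Let $\zeta$ be a Schwartz function whose Fourier transform equals one on $\{|\xi|\le2\}$. For $h_j\le\rho\le1$ and $y\in\mathbb R^d$, put $g_y=\rho^{-d}\zeta((\cdot-y)/\rho)$. From (10) and from the regularity of $P_j$, respectively,
$$|P_j^\perp g_y(x)|\lesssim\rho^{-d}(h_j/\rho)^{t-d/2},\qquad|P_j^\perp g_y(x)|\lesssim\rho^{-d}(1+|x-y|/\rho)^{-a}.$$
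Any $g\in L_q(\mathbb R^d)$ with Fourier support in $\{|\xi|\le2/\rho\}$ equals $\int g(y)g_y\,dy$. Taking the geometric mean of the two bounds and applying Schur's test, we obtain for every $t$
$$\|P_j^\perp g\|_q\lesssim\min(1,h_j/\rho)^t\,\|g\|_{L_q(\mathbb R^d)}.$$
For $\rho<h_j$, this is just the uniform boundedness of $P_j$ on $L_q$.

An extension of $f$ has a Littlewood–Paley decomposition whose $l$th term has $\rho=2^{-l}$ and $L_q$ norm $O(2^{-ls}\|f\|_{B^s_{q,\infty}})$. Summing with $t>s$ proves (b).

Finally, the regularity of $P_j$ gives $\|\partial^\beta g\|_q\lesssim h_j^{-|\beta|}\|g\|_q$ on $V_j$. Since $W^k_q\subset B^k_{q,\infty}$, part (b) shows that (F2) applies for every $k$. By (1) and the separation of $Z_j$,
$$\|\Delta_jf\|_q\asymp h_j^{d/q-d/2}\Big(\sum_z|\langle f,\psi_{jz}\rangle|^q\Big)^{1/q}.$$
Together with (F1), this proves (c). ∎

### A.3 Proofs in Section 3

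*Proof of Lemma 3.* Partition $\Omega$ into the Voronoi cells of a maximal $\epsilon h$-separated set, where $\epsilon$ is a small constant. Each cell $C$ has diameter at most $2\epsilon h$ and volume $|C|\asymp(\epsilon h)^d$. Let $\mathcal E_J$ be the event that every cell has empirical mass between $p_-|C|/2$ and $2p_+|C|$. Chernoff's inequality gives the stated probability.

Let $A$ be regular at scale $h$. On $\mathcal E_J$,
$$n^{-1}\sum_i(1+|x-X_i|/h)^{-d-1}\lesssim h^d .\tag{11}$$
So, if each of $\nu,\nu'$ is either Lebesgue measure or the empirical measure, Schur's test gives
$$\Big\|\int\partial_x^\beta A(\cdot,y)u(y)\,d\nu(y)\Big\|_{L_q(\nu')}\lesssim h^{-|\beta|}\|u\|_{L_q(\nu)}.\tag{12}$$

Two points $x,x'$ of a cell are joined in $\Omega$ by a path of length $O(\epsilon h)$. Hence
$$|Au(x)-Au(x')|\lesssim\epsilon\int h^{-d}(1+|x-y|/h)^{-d-1}|u(y)|\,dy .$$
Averaging over the cells gives, with $C$ independent of $\epsilon$,
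$$\|Au\|_n^2\ge\tfrac14p_-\|Au\|_2^2-C\epsilon^2\|u\|_2^2.\tag{13}$$
In particular, taking $A=P_J$ and $\epsilon$ small,
$$\|g\|_n\asymp\|g\|_2\qquad\text{for }g\in V_J.\tag{14}$$

Now put $a_j=\{\mu_j/(\mu_j+\lambda)\}^{1/2}$ and
$$F=\sum_ja_j\Delta_j=\sum_j(a_j-a_{j+1})P_j .$$
The choice $\mu_j=e^{-j^2}$ gives
$$\lambda/\mu_j\le e^{-(J-j)^2}\ \ (j\le J),\qquad\mu_j/\lambda\le e^{-(j-J-1)^2}\ \ (j>J).\tag{15}$$
So $a_j-a_{j+1}$ decays faster than any exponential in $|j-J|$. Each regularity constant of $P_j$ at scale $h$ grows at most exponentially in $|j-J|$. Thus $F$ is regular at scale $h$.

The operator $F$ maps $L_2(\Omega)$ bijectively onto $\mathbb H$, and $\lambda\|Fu\|_{\mathbb H}^2=\langle(I-F^2)u,u\rangle$. The KRR normal equation therefore gives $\hat f_\lambda=S_\lambda y$ with
$$G_\lambda=F\Sigma^{-1}F,\qquad\Sigma=I-F^2+\frac1n\sum_iF(\cdot,X_i)\otimes F(\cdot,X_i).$$
Since $0\le F\le I$, inequality (13) gives $\Sigma\gtrsim I$ for small $\epsilon$. By (11) and (L1), both $\Sigma$ and $\Sigma^{-1}$ are local. Applying (L2) to
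$$\partial_x^\beta\partial_y^\gamma G_\lambda(x,y)=\langle\partial_x^\beta F(x,\cdot),\Sigma^{-1}\partial_y^\gamma F(y,\cdot)\rangle$$
shows that $G_\lambda$ is regular.

Finally, for $g=Fu$ we have $g-S_\lambda g=F\Sigma^{-1}(I-F^2)u=G_\lambda(F^{-2}-I)g$, which is (3). ∎

*Proof of Theorem 4.* Put $g=P_Jf_0$ and $r=f_0-g$. Then
$$\hat f_\lambda-f_0=(S_\lambda g-g)-r+S_\lambda r+S_\lambda\varepsilon.\tag{16}$$
By Theorem 1, $\|\Delta_jf_0\|_q\lesssim h_j^s$ and $\|r\|_q\lesssim h^s$. On $\mathcal E_J$, equations (3), (12) and (15) give
$$\|\partial^\beta(S_\lambda g-g)\|_q\lesssim h^{-|\beta|}\sum_{j\le J}e^{-(J-j)^2}h_j^s\lesssim h^{s-|\beta|}.$$
Also $\|\partial^\beta r\|_q\lesssim\sum_{j>J}h_j^{s-|\beta|}\lesssim h^{s-|\beta|}$. By (12), $\|\partial^\beta S_\lambda r\|_q$ is at most $Ch^{-|\beta|}$ times the empirical $L_q$ norm of $r$, whose expectation is $O(h^s)$.

Given the design, (11) shows that $\partial^\beta S_\lambda\varepsilon(x)$ is sub-Gaussian with variance proxy $O(n^{-1}h^{-d-2|\beta|})$, uniformly in $x$. For $q<\infty$, integrate its $q$th moment. For $q=\infty$, take the maximum over an $n^{-2}$-net, which costs a factor $\sqrt{\log n}$. The error between net points is negligible, since the gradient is $O(h^{-|\beta|-1}\max_i|\varepsilon_i|)$.

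Off $\mathcal E_J$, the normal equation gives
$$\|\partial^\beta\hat f_\lambda\|_\infty\lesssim\|\hat f_\lambda\|_{\mathbb H}\lesssim\lambda^{-1}n^{-1}\sum_i|y_i|.$$
By Sobolev embedding, $y_i$ has a uniformly bounded moment of some order greater than one. Moreover, $\lambda^{-1}\lesssim e^{C\log^2n}$ and $\mathbb P(\mathcal E_J^c)\lesssim ne^{-c\log^3n}$. By Hölder's inequality, this event contributes $O(1/n)$. ∎

### A.4 Proofs in Section 5

In vector expressions, $f_0$ stands for $(f_0(X_i))_{i\le n}$.

*Proof of Theorem 6.* Work on the intersection of the events $\mathcal E_J$ over all levels in the grid. Its probability tends to one. The first part of the proof follows the classical analysis of GCV (Li, 1986).

By Lemma 3, $\operatorname{tr}A_\lambda\lesssim h^{-d}=o(n)$. By (14), each $g\in V_J$ satisfies $\lambda\|g\|_{\mathbb H}^2\le\|g\|_2^2\le C\|g\|_n^2$. Using multiples of $g$ as competitors,
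$$n^{-1}g^T(I-A_\lambda)g=\min_{f\in\mathbb H}\{\|g-f\|_n^2+\lambda\|f\|_{\mathbb H}^2\}\le\tfrac C{1+C}\|g\|_n^2 .$$
So $A_\lambda$ has at least $\dim V_J$ eigenvalues no smaller than $1/(1+C)$. Therefore
$$\operatorname{tr}A_\lambda^2\asymp\operatorname{tr}A_\lambda\asymp h^{-d}.\tag{17}$$

Let $R_\lambda=|(I-A_\lambda)f_0|^2+\sigma^2\operatorname{tr}A_\lambda^2$, and expand
$$|(I-A_\lambda)y|^2=|\varepsilon|^2+|(I-A_\lambda)f_0|^2+2\varepsilon^T(I-A_\lambda)^2f_0-\varepsilon^T(2A_\lambda-A_\lambda^2)\varepsilon .$$
Apply (F3), the sub-Gaussian tail bound and a union bound over the grid. With probability tending to one, the right side equals
$$|\varepsilon|^2+R_\lambda-2\sigma^2\operatorname{tr}A_\lambda+O\big(\sqrt{R_\lambda\log n}+\log n\big)$$
for all $\lambda$ in the grid. We also have $|\varepsilon|^2/n\to\sigma^2$ in probability, and $\operatorname{tr}A_\lambda\lesssim R_\lambda$ by (17). Hence, uniformly over the grid,
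$$\mathrm{GCV}(\lambda)-|\varepsilon|^2=(1+o_{\mathbb P}(1))R_\lambda+O\big(\sqrt{R_\lambda\log n}+\log n\big).$$
Thus $R_{\hat\lambda}\lesssim\min_\lambda R_\lambda+\log n$ with probability tending to one.

Let $J_*$ be the level in Theorem 5 for $q=2$, and put $h_*=h_{J_*}$, $g=P_{J_*}f_0$ and $r=f_0-g$. Then $\|r\|_n=O_{\mathbb P}(h_*^s)$. By (3), (12) and (17), $R_\lambda=O_{\mathbb P}(h_*^{-d})$ at $\lambda=\mu_{J_*}$. Consequently,
$$h_{J(\hat\lambda)}^{-1}=O_{\mathbb P}(h_*^{-1}),\qquad\|f_0-S_{\hat\lambda}f_0\|_n=O_{\mathbb P}(h_*^s).\tag{18}$$
By (F3), (11), (12) and (17), with probability tending to one, all $\lambda$ in the grid satisfy
$$\|S_\lambda\varepsilon\|_n^2+h^{2|\beta|}\|\partial^\beta S_\lambda\varepsilon\|_2^2\lesssim(h^{-d}+\log n)/n .$$
This proves the claim in $\|\cdot\|_n$. Together with (12) and (18), it also bounds the derivatives of the last three terms of (16) by $O_{\mathbb P}(h_*^{s-|\beta|})$.

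It remains to treat $e=g-S_{\hat\lambda}g$, for which $\|e\|_n=O_{\mathbb P}(h_*^s)$. Put $l=\max(J(\hat\lambda),J_*)$. The normal equation $\hat\lambda S_{\hat\lambda}g=n^{-1}\sum_ie(X_i)K_\star(\cdot,X_i)$ gives
$$P_l^\perp e=-\frac1n\sum_ie(X_i)\sum_{j>l}\frac{\mu_j}{\hat\lambda}\Delta_j(\cdot,X_i).$$
By (15), the inner sum is regular at scale $h_l$. Hence (12) gives
$$\|P_l^\perp e\|_n+h_l^{|\beta|}\|\partial^\beta P_l^\perp e\|_2\lesssim\|e\|_n .$$
By (14), $h_l^{|\beta|}\|\partial^\beta P_le\|_2\lesssim\|P_le\|_n\lesssim\|e\|_n$. Since $h_l^{-1}=O_{\mathbb P}(h_*^{-1})$, the proof is complete. ∎

*Proof of Theorem 7.* After rescaling, assume $\sigma=1$. Put $\tau=n\lambda$, and let $u_1\ge\dots\ge u_n>0$ be the eigenvalues of $K(X,X)$. In the corresponding eigenbasis, the responses are $f_j+\xi_j$, where the $\xi_j$ are independent standard normal variables given the design.

**Step 1: a consequence of maximizing the likelihood.** Put $\pi_j=\{v(1+u_j/\tau)\}^{-1}$, which is nondecreasing in $j$. Up to a term free of $(\tau,v)$, minus twice the log likelihood is
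$$\mathcal Z(\pi)=\sum_j\{\pi_j(f_j+\xi_j)^2-\log\pi_j-\xi_j^2\}.$$
Let $\mathcal D(\pi)=\sum_j2\log\cosh(\frac12\log\pi_j)$. A Gaussian integral gives
$$\mathbb E[e^{-\mathcal Z/4}\mid X]=\exp\Big\{-\frac{\mathcal D}4-\sum_j\frac{\pi_jf_j^2}{4(1+\pi_j)}\Big\}\le e^{-\mathcal D/4}.$$
So $\mathbb P(\mathcal Z\le\mathcal D/2-x\mid X)\le e^{-\mathcal D/8-x/4}$ for each fixed positive vector $\pi$.

Each $1/\pi_j$ is a fixed convex combination of $1/\pi_1$ and $1/\pi_n$. Also $\mathcal D\ge|\log\pi_1|+|\log\pi_n|-2\log4$. The sum of $e^{-\mathcal D/8}$ over $(\log\pi_1,\log\pi_n)\in n^{-1}\mathbb Z^2$ is therefore $O(n^2)$. Rounding both logarithms down to this lattice increases $\mathcal Z$ by at most $1$ and changes $\mathcal D$ by at most $1$. Hence, with probability tending to one, $\mathcal Z\ge\mathcal D/2-C\log n$ for all $(\tau,v)$.

Taking $v=1$ and $\tau\to\infty$ gives $\inf\mathcal Z\le|f_0|^2+2f_0^T\varepsilon$. So, with probability tending to one, the selected vector $\tilde\pi$ satisfies
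$$\mathcal D(\tilde\pi)\lesssim|f_0|^2+\log n.\tag{19}$$

**Step 2: a large drop in the spectrum.** Let $\mathrm{df}_n(\tau)=\sum_ju_j/(u_j+\tau)$. Put $K_i=K(\cdot,X_i)$ and $\Sigma_i=\tau I+\sum_{l\ne i}K_l\otimes K_l$ on $\mathbb H$. By the Sherman–Morrison formula, deleting $X_i$ lowers $\mathrm{df}_n(\tau)$ by
$$\frac{\tau\langle K_i,\Sigma_i^{-2}K_i\rangle_{\mathbb H}}{1+\langle K_i,\Sigma_i^{-1}K_i\rangle_{\mathbb H}}\in[0,(A_\lambda)_{ii}].$$
Thus $\mathrm{df}_n(\tau)$ increases with $n$. By the Efron–Stein inequality, its variance is at most $\mathbb E\sum_i(A_\lambda)_{ii}^2\le\mathbb E\,\mathrm{df}_n(\tau)$.

Fix a large $L$. For large $k$ ranging over powers of two, put $n=n_k=\lceil Lk^{1+2s/d}\rceil$, and define $\tau_k$ by $\mathbb E\,\mathrm{df}_{n_k}(\tau_k)=k$.

Since $K$ is smooth, $\mathbb H$ embeds continuously in every $H^t$ (Steinwart and Christmann, 2008, Corollary 4.36). By (10), $\|P_j^\perp g\|_\infty\lesssim h_j^a\|g\|_{\mathbb H}$ for every $a$. So the sampling map $\mathbb H\to\mathbb R^n$ is within Hilbert–Schmidt distance $C\sqrt n\,h_j^a$ of a map of rank at most $\dim V_j$. It follows that
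$$\mathrm{df}_n(\tau)\le\dim V_j+Cnh_j^{2a}/\tau .$$
Taking the largest $j$ with $\dim V_j\le k/2$ shows that $\tau_k$ decays faster than any power of $k$. Hence $\varrho_k:=\tau_{k/2}/\tau_k\to\infty$ along a subsequence, to which we now restrict.

With probability tending to one, $\mathrm{df}_n(\tau_k)\le2k$ and $\mathrm{df}_n(\tau_{k/2})\ge k/3$. Eigenvalues below $\sqrt{\varrho_k}\,\tau_k$ contribute at most $2k(1+\sqrt{\varrho_k})/\varrho_k=o(k)$ to the latter. Therefore
$$u_{k/4}\ge\sqrt{\varrho_k}\,\tau_k,\qquad u_j\le\tau_k\quad(j>4k).\tag{20}$$

**Step 3: a function that is missed.** Take $80k$ disjointly supported translates of a smooth bump of width comparable to $k^{-1/d}$ inside $\Omega$. Scale them to lie in the Sobolev ball with $L_2$ norm comparable to $k^{-s/d}$.

Their sample vectors are orthogonal. So the fractions of their squared lengths lying in the span of the first $4k$ eigenvectors sum to at most $4k$. For some deterministic bump $f_0$, the expected fraction is at most $1/20$. Hence, with probability at least $9/10$,
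$$\sum_{j>4k}f_j^2\ge|f_0|^2/2 .$$
Since $n/k\to\infty$, Chebyshev's inequality also gives $|f_0|^2\asymp nk^{-2s/d}\asymp Lk$ with probability tending to one.

By (19), $\mathcal D(\tilde\pi)\lesssim Lk=o(n)$. Monotonicity of $\tilde\pi_j$ then forces $\tilde\pi_{\lceil n/2\rceil}\le2$. If $\tilde\tau\le\tau_k$, then (20) gives, for $j\le k/4$,
$$\tilde\pi_j=\tilde\pi_{\lceil n/2\rceil}\,\frac{\tilde\tau+u_{\lceil n/2\rceil}}{\tilde\tau+u_j}\le\frac4{\sqrt{\varrho_k}}.$$
This implies $\mathcal D(\tilde\pi)\gtrsim k\log\varrho_k$, a contradiction for large $k$.

Thus $\tilde\tau>\tau_k$, and the shrinkage factors $a_j=u_j/(u_j+\tilde\tau)$ are at most $1/2$ for $j>4k$. They decrease in $j$, so summation by parts and Kolmogorov's maximal inequality give
$$\sum_{j>4k}f_j\{f_j-a_j(f_j+\xi_j)\}\ge\frac{|f_0|^2}4-\max_l\Big|\sum_{4k<j\le l}f_j\xi_j\Big|=\frac{|f_0|^2}4-O_{\mathbb P}(|f_0|).$$
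By the Cauchy–Schwarz inequality, with probability at least $9/10-o(1)$,
$$\|\hat f_{\tilde\lambda}-f_0\|_n\ge\tfrac18\|f_0\|_n\ge c\,L^{\frac s{2s+d}}\,n^{-\frac s{2s+d}},$$
where $c$ does not depend on $L$. Choosing $L$ large completes the proof. ∎
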